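\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{assA}{Assumption (A)}
\newtheorem*{assQ}{Assumption (Q)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{center}
{\Large\bf Mean Field Games with Reflected Dynamics:\\[3pt] Sharp Time Regularity of the Boundary Cost}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
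\end{center}

\begin{abstract}
We determine how irregular in time the boundary cost of a mean field game (MFG) reflected in a convex domain may be. We use the framework of Laayoun and Missaoui, who assume that this cost is jointly continuous. The dynamics are Lipschitz, the control set is compact, and the volatility is controlled and may degenerate. Our initial laws have four moments. Given a Borel function $\theta$ of time, we prove that all games whose boundary cost is a continuous function of $(t,\theta(t),x,\mu)$ have a relaxed solution if and only if $\theta$ is quasi-continuous for the Riesz capacity of order $1/2$. The same condition characterizes the subsequential convergence of penalization in all these games. It does not depend on the domain, and its Sobolev threshold is $H^{1/4}$. Sufficiency rests on a potential estimate for the expected reflection term, which needs no smoothness of the boundary and is uniform in the penalization. Necessity uses degenerate volatility. We also construct a uniformly elliptic, monotone game on the half-line with a bounded measurable boundary cost and no solution.
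\end{abstract}

\section{Introduction}
Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a continuum of small players. When the state must remain in a convex set $\bar D\subset\R^d$, it is reflected at the boundary and the player pays for the reflection. This leads to the following problem, in which $K$ is the reflection term:
\begin{equation}\label{mfg}
\left\{\begin{aligned}
&\text{(1) given a flow }(\mu_t),\text{ minimize over the controls }\alpha\\
&\qquad \E\Big(\int_0^T f(t,X_t,\mu_t,\alpha_t)\,\dd t+\int_0^T\langle h(t,X_t,\mu_t),\dd K_t\rangle+g(X_T,\mu_T)\Big),\\
&\qquad \dd X_t+\dd K_t=b(t,X_t,\mu_t,\alpha_t)\,\dd t+\sigma(t,X_t,\mu_t,\alpha_t)\,\dd B_t,\quad X_t\in\bar D;\\
&\text{(2) find a flow such that }\mathrm{Law}(X_t)=\mu_t\text{ for an optimal state }X.
\end{aligned}\right.
\end{equation}

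Without reflection, Lacker \cite{Lacker} proved existence by relaxed controls for data that are only measurable in time. Reflected games are studied in \cite{BBC,LYZ,JLM,LM2}. The closest work to ours is that of Laayoun and Missaoui \cite{LM}. They obtain solutions of \eqref{mfg} as subsequential limits of solutions of the penalized games, where
\begin{equation}\label{pen}
\dd K_t=n\,(X_t-\pi(X_t))\,\dd t
\end{equation}
and $\pi$ is the projection on $\bar D$. Their coefficients $b,\sigma,f$ are measurable in time, but $h$ is required to be jointly continuous. The penalized games do not need this, because \eqref{pen} turns the boundary cost into a running cost. One may therefore ask how far the hypothesis can be weakened.

We show that continuity can be weakened to quasi-continuity in time for the capacity with kernel $|t-s|^{-1/2}$, and no further. The precise statements, under Assumption (A) below, are Theorems \ref{exist} and \ref{iff}. For instance, arbitrary discontinuities can be allowed on a Borel set of times exactly when its capacity is zero. For a compact subset of $(0,T]$, this is the classical condition that linear Brownian motion almost surely has no zero in the set \cite{Hawkes}.

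The main step is Theorem \ref{potential}, which gives, locally in space,
\[
\sup_{t\le T}\ \E\int_0^t (t-s)^{-1/2}\,\dd|K|_s\le C
\]
uniformly in the control and in $n$. The usual bound of order $\sqrt{t-s}$ on the increments of $\E|K|$ misses this by a divergent logarithm. We remove the logarithm in every convex domain by an explicit supersolution, the difference of two mollifications of the distance function.

Several ideas come from elsewhere. Quasi-continuity is a familiar substitute for continuity under uncertain volatility \cite{DHP}, there for a capacity on path space. The link between quasi-closed sets and closed cones of measures belongs to Fuglede's theory \cite{Fuglede}. Our elliptic example adapts the idea behind the singular parabolic measures and singular laws of Fabes and Kenig \cite{FK} and Safonov \cite{Safonov}; see also \cite{KW}. To our knowledge, the potential estimate in convex domains and the characterization are new.

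Section \ref{s2} sets up the games and states the characterization. Section \ref{s3} proves sufficiency and Section \ref{s4} proves necessity. Section \ref{s5} shows that uniform ellipticity does not make measurability sufficient.

\section{Assumptions and Characterization of the Boundary Costs}\label{s2}
Let $\mathcal C^d=C([0,T];\R^d)$. The spaces $\mathcal P_2(\R^d)$ and $\mathcal P_2(\mathcal C^d)$ carry the Wasserstein distance $W_2$, and $|\mu|_2$ is the square root of the second moment of $\mu$. We write $\phi(x)=|x-\pi(x)|$.

\begin{assA}\
\begin{description}
\item[(A.1)] $D\subset\R^d$ is open and convex with $\partial D\neq\emptyset$. The control set $U$ is a compact subset of a Euclidean space. The initial law $\lambda$ is carried by $\bar D$ and has a finite fourth moment.
\item[(A.2)] $b,\sigma,f,g,h$ are Borel and, for fixed $t$, continuous in $(x,\mu,u)\in\R^d\times\mathcal P_2(\R^d)\times U$.
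\item[(A.3)] $b$ and $\sigma$ are Lipschitz in $(x,\mu)$ uniformly in $(t,u)$, and
\[
|b|+|\sigma|+|h|\le C(1+|x|+|\mu|_2),\qquad |f|+|g|\le C(1+|x|^2+|\mu|_2^2).
\]
\end{description}
\end{assA}
This is the setting of \cite{LM} without continuity of $h$ in time. We ask for four moments, instead of a moment of order above two, to make $\sup_t|X_t|\cdot|K|_T$ uniformly integrable. When $D$ is a general domain, we translate it so that $0\in D$ and put $\rho=\operatorname{dist}(0,\partial D)$.

\subsection{Relaxed Formulation of the Reflected and Penalized Games}
Let $\mathcal U$ be the compact space of measures on $[0,T]\times U$ with Lebesgue first marginal. A \emph{driver} is a filtered probability space with an $\mathcal F_0$-measurable variable $\xi\sim\lambda$, a predictable $\mathcal P(U)$-valued process $Q$, and a vector $M$ of orthogonal continuous martingale measures with intensity $Q_t(\dd u)\dd t$. Given a driver and $\mu\in\mathcal P_2(\mathcal C^d)$, consider
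\begin{equation}\label{state}
X_t+K_t=\xi+\int_0^t\!\!\int_U b(s,X_s,\mu_s,u)\,Q_s(\dd u)\dd s+\int_0^t\!\!\int_U\sigma(s,X_s,\mu_s,u)\,M(\dd u,\dd s).
\end{equation}
Here $K_0=0$. For $n<\infty$, $K$ is given by \eqref{pen}. For $n=\infty$, we require that $X$ stay in $\bar D$, that $K$ be continuous with bounded variation, and that $\dd K_s=\nn_s\,\dd|K|_s$, where $X_s\in\partial D$ and $\nn_s$ is an outward unit normal at $X_s$ for $\dd|K|$-a.e.\ $s$. In both cases Picard iteration gives a pathwise unique solution \cite{Tanaka,Cepa}. Let $\cR_n(\mu)$ be the set of laws of $(X,K,Q)$ on $\mathcal C^d\times\mathcal C^d\times\mathcal U$ obtained in this way, and set
\[
J(\mu,P)=\E^P\Big(\int_0^T\!\!\int_U f(t,X_t,\mu_t,u)\,Q_t(\dd u)\dd t+\int_0^T\langle h(t,X_t,\mu_t),\dd K_t\rangle+g(X_T,\mu_T)\Big).
\]

\begin{definition}
For $n\le\infty$, a law $P$ is a relaxed solution of $\mathrm{MFG}_n$ if, with $\mu=P\circ X^{-1}$, it belongs to $\cR_n(\mu)$ and minimizes $J(\mu,\cdot)$ over this set.
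\end{definition}
For finite $n$, the data $b-n(x-\pi(x))$, $\sigma$, $f+n\langle h,x-\pi(x)\rangle$, $g$ satisfy the hypotheses of \cite[Theorem 3.6]{Lacker} with $p=p_\sigma=2$ and $p'=4$. So under (A) every penalized game has a relaxed solution.

\subsection{Capacity and Main Results}
For a finite positive measure $\nu$ on $[0,T]$ and a Borel set $A\subset[0,T]$, put
\[
I\nu(t)=\int_{[0,t)}\frac{\nu(\dd s)}{\sqrt{t-s}},\qquad \cE(\nu)=\iint\frac{\nu(\dd s)\nu(\dd t)}{\sqrt{|t-s|}},\qquad \Cp(A)=\sup_{\nu\in\mathcal P(A)}\frac1{\cE(\nu)}.
\]
If $\nu$ has no atoms, then $\cE(\nu|_A)\le2\nu(A)\sup I\nu$. Testing the capacity with $\nu|_A/\nu(A)$ therefore gives
\begin{equation}\label{charge}
\nu(A)^2\le\cE(\nu)\Cp(A),\qquad \nu(A)\le 2\,(\sup I\nu)\Cp(A),
\end{equation}
when $\cE(\nu)$, respectively $\sup I\nu$, is finite.

A function $\theta$ on $[0,T]$ is \emph{quasi-continuous} if there are relatively open sets $O$ of arbitrarily small capacity such that the restriction of $\theta$ to $[0,T]\setminus O$ is continuous. A set $E$ is \emph{quasi-closed} if there are such sets $O$ with $E\setminus O$ closed. On $[0,T]$, $\Cp$ is comparable to the Bessel capacity $C_{1/4,2}$. We use two classical facts \cite[Chapters 2 and 6]{AH}.
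\begin{description}
\item[(F.1)] On Borel sets, $\Cp$ is countably subadditive and outer regular.
\item[(F.2)] Each $v\in H^{1/4}(\R)$ has a Borel version $\tilde v$ that is quasi-continuous on $[0,T]$. If $\cE(\nu)<\infty$, then $v\mapsto\int\tilde v\,\dd\nu$ is a bounded linear functional on $H^{1/4}(\R)$ with norm comparable to $\cE(\nu)^{1/2}$.
\end{description}

\begin{assQ}
There are relatively open sets $O\subset[0,T]$ of arbitrarily small capacity such that the restriction of $h$ to $([0,T]\setminus O)\times\R^d\times\mathcal P_2(\R^d)$ is continuous.
\end{assQ}

\begin{theorem}\label{exist}
Under (A) and (Q), the reflected game $\mathrm{MFG}_\infty$ has a relaxed solution. More precisely, any sequence $P^n$ of relaxed solutions of $\mathrm{MFG}_n$ is tight, and each limit point $P$ solves $\mathrm{MFG}_\infty$. Along a subsequence converging to $P$, the state laws satisfy $\mu^n\to\mu$ in $\mathcal P_2(\mathcal C^d)$, and $J(\mu^n,P^n)\to J(\mu,P)$.
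\end{theorem}

For a Borel function $\theta:[0,T]\to\R$, a \emph{$\theta$-game} on $D$ is any choice of $(U,\lambda,b,\sigma,f,g,h)$ satisfying (A) with $h(t,x,\mu)=\Psi(t,\theta(t),x,\mu)$ for some continuous $\Psi$.

\begin{theorem}\label{iff}
Fix $d\ge1$, an open convex set $D\subset\R^d$ with $\partial D\ne\emptyset$, and a Borel function $\theta:[0,T]\to\R$. The following are equivalent.
\begin{description}
\item[1)] $\theta$ is quasi-continuous.
\item[2)] All conclusions of Theorem \ref{exist} hold for every $\theta$-game on $D$.
\item[3)] For every $\theta$-game on $D$, the reflected game has a relaxed solution.
\end{description}
\end{theorem}

We call such a function $\theta$ \emph{solvable}.

\begin{corollary}\label{cor}\
\begin{description}
\item[1)] Let $A\subset[0,T]$ be Borel. All Borel functions that are continuous at every point outside $A$ are solvable if and only if $\Cp(A)=0$.
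\item[2)] Every element of $H^{1/4}(\R)$ agrees a.e.\ on $[0,T]$ with a solvable function. There is a compact set $F\subset[0,T]$, with $\one_F\in H^s(\R)$ for all $s<1/4$, such that no function equal to $\one_F$ a.e.\ is solvable.
\end{description}
\end{corollary}

\section{Proof of Theorem \ref{exist}}\label{s3}
\paragraph*{Strategy of the Proof.}
We first collect estimates on the dynamics, which do not involve $h$. We then show that little reflection takes place during a set of times of small capacity. This lets us replace $h$ by a continuous function and pass to the limit as in \cite{LM}.

Constants in this section may depend on the data and on an upper bound for $|\mu|_2$ and $|\mu'|_2$. They never depend on $n$ or on the driver.

\subsection{Estimates on the Dynamics}
The next lemma is standard; compare \cite{Menaldi,Slominski,LM}.

\begin{lemma}\label{standard}
Assume (A), and let $(X,K)$ solve \eqref{state} with index $n$ and flow $\mu$.
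\begin{description}
\item[a)] $\E\sup_t|X_t|^4+\E|K|_T^2\le C$. If $\mu=\mathrm{Law}(X)$, then $C$ depends only on the data.
\item[b)] If $n<\infty$, then $\sup_t\E\phi(X_t)^4\le Cn^{-2}$ and $\E\sup_t\phi(X_t)^4\le Cn^{-1}$.
\item[c)] If $n<\infty$ and $(X',K')$ is the reflected solution with the same driver and flow $\mu'$, then
\[
\E\sup_t\big(|X_t-X_t'|^2+|K_t-K_t'|^2\big)\le C\big(W_2(\mu,\mu')^2+n^{-1/4}\big).
\]
\item[d)] Each $\cR_\infty(\mu)$ is weakly closed, and their union over a bounded set of flows is tight.
\end{description}
\end{lemma}

\begin{proof}
a) Since $B(0,\rho)\subset D$, we have $\langle X,\dd K\rangle\ge\rho\,\dd|K|$. By It\^o's formula,
\[
|X_t|^2+2\rho|K|_t\le|\xi|^2+C\int_0^t\Xi_s^2\,\dd s+N_t,\qquad \Xi_s=1+|X_s|+|\mu_s|_2,
\]
where $N$ is a local martingale with $\dd\langle N\rangle\le C\Xi^4\dd t$. Square and apply the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities. If $\mu=\mathrm{Law}(X)$, use also $|\mu_s|_2^4\le\E|X_s|^4$.

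b) We have $\nabla\phi^4=4\phi^2(x-\pi(x))$, $0\le D^2\phi^4\le12\phi^2I_d$ a.e., and $\phi(x)\le|x|$. It\^o's formula, after mollification, gives
\[
\dd\phi(X)^4\le(-4n\phi^4+C\phi^2\Xi^2)\,\dd t+\dd N\le(-2n\phi^4+C\Xi^4/n)\,\dd t+\dd N,
\]
with $\dd\langle N\rangle\le C\phi^6\Xi^2\dd t$. Since $\phi(X_0)=0$, the first bound follows. By BDG and Young's inequality, $\E\sup\phi^4\le C/n+C\,\E\int_0^T\phi^2\Xi^2\dd t\le C/n$.

c) Convexity gives $\langle X-X',\dd K\rangle\ge0$ and $\langle X-X',\dd K'\rangle\le\phi(X)\,\dd|K'|$. By a) and b), $\E(\sup\phi(X)\,|K'|_T)\le Cn^{-1/4}$. Apply It\^o's formula to $|X-X'|^2$, then BDG and Gronwall. The bound on $K-K'$ follows from \eqref{state}.

d) The process $Y=X+K$ satisfies $\E|Y_t-Y_s|^4\le C|t-s|^2$. The pair $(X,K)$ is the image of $Y$ under the Skorokhod map, which is continuous for the uniform norm \cite{Cepa}. This gives tightness. By the representation theorem of \cite{EM}, a law is in $\cR_\infty(\mu)$ exactly when $(X,K)$ is this image, $Y_0\sim\lambda$, and
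\[
\varphi(Y_t)-\int_0^t\!\!\int_U\Big(\langle b,\nabla\varphi(Y_s)\rangle+\tfrac12\Tr\big(\sigma\sigma^\top D^2\varphi(Y_s)\big)\Big)Q_s(\dd u)\dd s
\]
is a martingale for each $\varphi\in C_c^\infty$, with $b,\sigma$ evaluated at $(s,X_s,\mu_s,u)$. These functionals are continuous \cite[Appendix A]{Lacker}, and they are uniformly integrable by a). So the conditions pass to weak limits.
\end{proof}

\subsection{A Potential Estimate for the Reflection Term}
Let $\tau_R=\inf\{s:|X_s|\ge R\}$ and $\ell_R(A)=\E\int_A\one_{\{s<\tau_R\}}\,\dd|K|_s$. This measure has no atoms.

\begin{theorem}\label{potential}
Assume (A) and let $R\ge\rho$. There is $C_R<\infty$ such that, for all $n\le\infty$, all drivers, and all flows in a given bounded set,
\[
\sup_{t\le T}I\ell_R(t)\le C_R.
\]
In particular $\ell_R(A)\le2C_R\Cp(A)$ for every Borel set $A\subset[0,T]$.
\end{theorem}

The proof uses the following test function. Matrix norms are operator norms.

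\begin{lemma}\label{barrier}
For $R\ge\rho$ there are $\eta\in(0,1/2]$ and a smooth function $V$ on $(0,\infty)\times\R^d$ such that
\begin{gather}
0\le V(r,x)\le C+\phi(x)/r,\qquad |\nabla_xV|\le2/r,\label{V1}\\
\|D_x^2V\|\le\frac2{\eta r}\Big(\partial_rV+\frac{\phi(x)}{r^2}\Big).\label{V2}
\end{gather}
Moreover, if $r\le R$, $|x|\le R$, $x\notin D$, and $\nn$ is an outward unit normal at $\pi(x)$ with $x=\pi(x)+\phi(x)\nn$, then
\begin{equation}\label{V3}
\langle\nabla_xV(r,x),\nn\rangle\ge\eta/r.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa(y)=c_d\exp(-\sqrt{1+|y|^2})$, normalized to have integral one. Direct differentiation gives $\|D^2\kappa\|\le\kappa$ and $\nabla\kappa(y)=-y\,\omega(y)$, with $\omega$ radial, continuous and positive. Set
\[
G(r,x)=\frac1r\int\phi(x+ry)\kappa(y)\,\dd y,\qquad V(r,x)=G(r,x)-\eta^2G(\eta r,x).
\]
These functions are smooth. Since $\phi$ is $1$-Lipschitz, $|\nabla_xG(r,x)|\le1/r$. Thus the gradient of the second term of $V$ has length at most $\eta/r$.

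\medskip\noindent\textbf{Step 1: The normal derivative.}
Take $r,x,\nn$ as in \eqref{V3}. Put $z=\pi(x)$ and $y^*=y-2\langle y,\nn\rangle\nn$. Differentiating the kernel and pairing $y$ with $y^*$, we get
\begin{equation}\label{refl}
r\langle\nabla_xG,\nn\rangle=\int_{\langle y,\nn\rangle<0}\frac{\phi(x+ry^*)-\phi(x+ry)}r\,|\langle y,\nn\rangle|\,\omega(y)\,\dd y.
\end{equation}
The set $\bar D$ lies in $\{\langle\cdot-x,\nn\rangle\le0\}$, so each of its points is at least as close to $x+ry$ as to $x+ry^*$. The integrand is therefore nonnegative.

We have $|z|\le R$ and $\langle z,\nn\rangle\ge\rho$. Let $y$ belong to the ball $B(-z/R,\rho/(2R))\subset B(0,2)$. Then $\langle y,\nn\rangle\le-\rho/(2R)$, and
\[
z+ry=(1-r/R)\,z+(r/R)(z+Ry)\in\bar D.
\]
Hence $\phi(x+ry)\le\phi(x)$. On the other hand,
\[
\phi(x+ry^*)\ge\langle x+ry^*-z,\nn\rangle\ge\phi(x)+r\rho/(2R).
\]
Integrating over this ball, we see that \eqref{refl} is at least a constant $c_0=c_0(d,\rho/R)\in(0,1]$. The choice $\eta=c_0/2$ gives \eqref{V3}.

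\medskip\noindent\textbf{Step 2: The Hessian.}
Fix any $x\in\R^d$ and put
\[
q_r(y)=\frac{\phi(x+ry)-\phi(x)}r,\qquad \Phi(r)=\int q_r\kappa\,\dd y.
\]
As $\phi$ is convex, $q_r(y)$ is nondecreasing in $r$. By Jensen's inequality and the Lipschitz bound, $0\le\Phi\le\int|y|\kappa$. So \eqref{V1} follows from
\begin{equation}\label{split}
V=\Phi(r)-\eta^2\Phi(\eta r)+(1-\eta)\phi(x)/r.
\end{equation}
Since $\int D^2\kappa=0$, we have $D_x^2G(r,x)=r^{-2}\int q_rD^2\kappa$. Therefore $D_x^2V=r^{-2}\int(q_r-q_{\eta r})D^2\kappa$. The factor $q_r-q_{\eta r}$ is nonnegative, so
\begin{equation}\label{hess}
\|D_x^2V\|\le r^{-2}\big(\Phi(r)-\Phi(\eta r)\big).
\end{equation}
Let $\psi(r)=r^2\Phi'(r)\ge0$. The function $r\Phi(r)$ is convex and $\psi'=r\,(r\Phi)''$, so $\psi$ is nondecreasing. Consequently
\[
\Phi(r)-\Phi(\eta r)=\int_{\eta r}^r\frac{\psi(s)}{s^2}\,\dd s\le\frac{\psi(r)}{\eta r},
\]
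while \eqref{split} gives
\[
\partial_rV+\frac{\phi(x)}{r^2}\ge\frac{\psi(r)-\eta\psi(\eta r)}{r^2}\ge\frac{\psi(r)}{2r^2}.
\]
Together with \eqref{hess}, these two inequalities prove \eqref{V2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{potential}]
Choose $\Gamma>0$ that bounds $|b|$ and $\Tr\sigma\sigma^\top$ for $|x|\le R$ and the flows considered. Fix $t\in(0,T]$ and put
\[
\Lambda^2=2\Gamma/\eta,\qquad t_0=R^2/(2\Lambda^2),\qquad s_0=(t-t_0)^+.
\]
By Lemma \ref{standard} a), the interval $[0,s_0]$ contributes at most $Ct_0^{-1/2}$ to $I\ell_R(t)$. For $n<\infty$ we have $\dd|K|=n\phi(X)\dd s$, so Lemma \ref{standard} b) gives
\begin{equation}\label{density}
\ell_R(\dd s)\le C\sqrt n\,\dd s.
\end{equation}
This settles any bounded range of $n$, so for finite $n$ we may assume $\delta:=1/(\eta n)\le t_0$. For $n=\infty$, take any $\delta\in(0,t_0]$.

On $[s_0,t]$ let $r_s=\Lambda\sqrt{t-s+\delta}$, which is at most $R$. Before $\tau_R$, It\^o's formula and Lemma \ref{barrier} give
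\begin{align*}
\dd V(r_s,X_s)&\le\Big(-\frac{\Lambda^2}{2r_s}\partial_rV+\frac\Gamma2\|D_x^2V\|+\frac{2\Gamma}{r_s}\Big)\dd s-\frac\eta{r_s}\dd|K|_s+\dd N_s\\
&\le\Big(\frac{\Lambda^2\phi(X_s)}{2r_s^3}+\frac{2\Gamma}{r_s}\Big)\dd s-\frac\eta{r_s}\dd|K|_s+\dd N_s,
\end{align*}
where $N$ stopped at $\tau_R$ is a martingale. The term containing $\phi$ vanishes if $n=\infty$. If $n<\infty$, then $r_s^2\ge\Lambda^2\delta$ shows that it is at most $\eta\,\dd|K|_s/(2r_s)$. Integrate over $[s_0,t\wedge\tau_R]$ on the event $\{\tau_R>s_0\}$ and use \eqref{V1}:
\[
\frac\eta2\int_{s_0}^t\frac{\ell_R(\dd s)}{r_s}\le C+\frac{\E\phi(X_{s_0})}{\Lambda\sqrt\delta}+2\Gamma\int_{s_0}^t\frac{\dd s}{r_s}.
\]
By Lemma \ref{standard} b), the right side is bounded by a constant depending on $R$. If $n=\infty$, let $\delta\downarrow0$. If $n<\infty$, use $(t-s)^{-1/2}\le\sqrt2\,\Lambda/r_s$ for $s\le t-\delta$. By \eqref{density}, the remaining times contribute at most $2C\sqrt{n\delta}=2C/\sqrt\eta$. This proves the potential bound, and \eqref{charge} gives the last assertion.
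\end{proof}

\subsection{Admissibility and Optimality of the Limit}
\begin{lemma}\label{cost}
Assume (A) and (Q). Along a sequence $n\to\infty$, let $\mu^n\to\mu$ in $\mathcal P_2(\mathcal C^d)$, and let $P^n\in\cR_n(\mu^n)$ converge weakly to $P\in\cR_\infty(\mu)$. Then $J(\mu^n,P^n)\to J(\mu,P)$.
\end{lemma}

\begin{proof}
The terms in $f$ and $g$ are continuous functions of $(X,Q,\mu)$ \cite[Appendix A]{Lacker}, and they are uniformly integrable by Lemma \ref{standard} a). For the boundary term put $S=1+\sup_t|X_t|$. Under $P$ and every $P^n$,
\begin{equation}\label{tail}
\E(S|K|_T)^{4/3}\le C,\qquad \E\big(S|K|_T\one_{\{\tau_R\le T\}}\big)\le R^{-1}\E(S^2|K|_T)\le C/R.
\end{equation}

Suppose first that $h$ is jointly continuous. Then $\int\langle h(t,x_t,\mu_t),\dd k_t\rangle$ is continuous along convergent sequences $(x^n,k^n,\mu^n)$ with $\sup_n|k^n|_T<\infty$: the integrands converge uniformly and the measures $\dd k^n$ converge weakly. Apply Skorokhod's representation to subsequences of the tight family $(X,K,|K|_T)$. The first bound in \eqref{tail} then gives convergence of the expectations.

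In general, take $O$ as in (Q). Tietze's theorem, applied to $h/(1+|x|+|\mu|_2)$, gives a continuous $h_O$ that equals $h$ for $t\notin O$ and has a growth constant independent of $O$. By Theorem \ref{potential} and \eqref{tail}, replacing $h$ with $h_O$ changes each cost by at most
\[
C\,\E\Big(S\int_O\dd|K|\Big)\le C(1+R)\,C_R\Cp(O)+C/R.
\]
Choose $R$ large and then $\Cp(O)$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\textbf{Step 1: Admissibility.} By Lemma \ref{standard} a), the laws $\mu^n$ have bounded fourth moments. Parts c), with $\mu'=\mu^n$, and d) show that $(P^n)$ is tight. Let $P^n\to P$ along a subsequence. Then $\mu^n\to\mu=P\circ X^{-1}$ in $W_2$. By c) with $\mu'=\mu$, the law $P$ is a limit of elements of $\cR_\infty(\mu)$. By d) it belongs to this set.

\textbf{Step 2: Optimality.} Let $\tilde P\in\cR_\infty(\mu)$. Using its driver in the penalized equation gives $\tilde P^n\in\cR_n(\mu^n)$, and $\tilde P^n\to\tilde P$ by c). Lemma \ref{cost} yields
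\[
J(\mu,P)=\lim J(\mu^n,P^n)\le\lim J(\mu^n,\tilde P^n)=J(\mu,\tilde P).\qedhere
\]
\end{proof}

\section{Necessity of Quasi-Continuity}\label{s4}
We build games in which the interaction forces the population to reflect at costly times, while a single player can imitate the population and avoid those times. For a law $P$, write $\ell_P(A)=\E^P\int_A\dd|K|$.

\begin{lemma}\label{criterion}
Let $D,U,\lambda,\sigma$ be as in (A), with $b=0$ and $\sigma$ independent of $\mu$, so that $\cR_\infty$ does not depend on the flow. Suppose that for some unit vector $e$ we have $K_t=-e|K|_t$ under every $P\in\cR_\infty$. Let $\vartheta\ge0$ be bounded and Borel. Suppose that $P_j\in\cR_\infty$ and an atomless measure $\ell^*$ satisfy
\[
\ell_{P_j}\to\ell^*\ \text{weakly},\qquad\int\vartheta\,\dd\ell_{P_j}\to0,\qquad\int\vartheta\,\dd\ell^*>0.
\]
Put $m^*(t)=\int\langle x,e\rangle\lambda(\dd x)+\ell^*([0,t])$. Then the reflected game with
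\[
f(t,x,\mu)=\Big(\int\langle y,e\rangle\mu(\dd y)-m^*(t)\Big)\langle x,e\rangle,\qquad g=0,\qquad h(t)=-\vartheta(t)e
\]
satisfies (A) and has no relaxed solution.
\end{lemma}

\begin{proof}
Assumption (A) is immediate. For $P\in\cR_\infty$, the mean $m_P(t)=\E^P\langle X_t,e\rangle$ equals $m^*(0)+\ell_P([0,t])$. In particular $m_{P_j}\to m^*$ pointwise and boundedly. If $P$ is a solution, comparison with $P_j$ gives
\[
\int_0^T(m_P-m^*)(m_P-m_{P_j})\,\dd t+\int\vartheta\,\dd\ell_P\le\int\vartheta\,\dd\ell_{P_j}.
\]
In the limit, $\int(m_P-m^*)^2\dd t+\int\vartheta\,\dd\ell_P\le0$. So $\ell_P=\ell^*$ and $\int\vartheta\,\dd\ell^*=0$, a contradiction.
\end{proof}
This coupling is Lasry--Lions monotone, since $\int(f(\mu)-f(\mu'))\,\dd(\mu-\mu')=\big(\int\langle x,e\rangle\,\dd(\mu-\mu')\big)^2$.

\subsection{Controls with Prescribed Expected Reflection}
We use the superposition principle \cite[Theorem 2.6]{Figalli} in the following form. Let $a\ge0$ be bounded and Borel on $[0,T]\times\R$, and let probability measures $\varrho_t$ on $\R$ satisfy
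\begin{equation}\label{FP}
\varrho_t(\varphi)=\varrho_0(\varphi)+\frac12\int_0^t\varrho_s\big(a(s,\cdot)\varphi''\big)\,\dd s\qquad(t\le T,\ \varphi\in C_c^\infty(\R)).
\end{equation}
Then $\dd Y=\sqrt{a(t,Y)}\,\dd W$ has a weak solution with marginals $\varrho_t$. By Tanaka's formula, $Z=|Y|$ satisfies
\begin{equation}\label{half}
Z_t=Z_0+\int_0^tu_s\,\dd B_s+L_t,\qquad u_s=\sqrt{a(s,Y_s)},
\end{equation}
where $B$ is a Brownian motion and the nondecreasing process $L$ grows only when $Z=0$. So $Z$ is a controlled reflected process on the half-line.

\begin{lemma}\label{prescribe}
If $\nu$ is atomless and $I\nu\le\sqrt{\pi/2}$, there is a process \eqref{half} with $Z_0=0$, $u_s\in\{0,1\}$ and $\E L_t=\nu([0,t])$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $p_r$ be the $N(0,r)$ density and let $k_r(x)=|x|p_r(x)/r$, the entrance law of Brownian excursions. Then $\int k_r=\sqrt{2/(\pi r)}$ and $\int|x|k_r=1$. Hence
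\[
\varrho_t(\dd x)=\big(1-\sqrt{2/\pi}\,I\nu(t)\big)\delta_0(\dd x)+\Big(\int_{[0,t)}k_{t-s}(x)\,\nu(\dd s)\Big)\dd x
\]
is a probability measure with first absolute moment $\nu([0,t])$.

For $\varphi\in C_c^\infty$ put $\Theta(r)=\int(\varphi-\varphi(0))k_r$. As $k_r$ is even, $\Theta(r)=O(\sqrt r)$. The function $k$ solves the heat equation for $x\neq0$, and both $k_r$ and $\varphi-\varphi(0)$ vanish at $0$. Integration by parts gives $\Theta'(r)=\frac12\int\varphi''k_r$. Since $\varrho_t(\varphi)-\varphi(0)=\int_0^t\Theta(t-s)\nu(\dd s)$, Fubini's theorem yields \eqref{FP} with $a=\one_{\{x\ne0\}}$. Finally $\E L_t=\E|Y_t|=\nu([0,t])$.
\end{proof}

We now place this model inside an arbitrary $D$. Choose $z_0\in\partial D$ with $|z_0|=\rho$ and let $e=-z_0/\rho$, so that $-e$ is an outward normal at $z_0$. With scalar noise, take
\begin{equation}\label{model}
\lambda=\delta_{z_0},\qquad U=[0,1],\qquad b=0,\qquad\sigma(x,u)=u\,\min\{1,\tfrac2\rho\langle x,-e\rangle^+\}\,e.
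\end{equation}
At $x=z_0+se$, the volatility is $ue$ for $s\le\rho/2$ and zero for $s\ge\rho$. The equation for the coordinate $s$, reflected at $0$, has a solution in $[0,\rho]$, and this gives a solution of \eqref{state}. By pathwise uniqueness, under every $P\in\cR_\infty$ the state stays on the segment $[z_0,0]$ and $K_t=-e|K|_t$.

\begin{lemma}\label{embed}
Let $\nu_j\to\nu\neq0$ weakly, with $\sup_j\cE(\nu_j)<\infty$. In the model \eqref{model} there are $P_j\in\cR_\infty$ with $\ell_{P_j}\le\nu_j$ such that, along a subsequence, $\ell_{P_j}$ converges weakly to a nonzero atomless measure $\ell^*\le\nu$.
\end{lemma}

\begin{proof}
The measures $\nu_j$ and $\nu$ have finite energy, hence no atoms. For $\beta\ge1$ the set $F_j=\{I\nu_j\le\beta\}$ is closed, since $I\nu_j$ is lower semicontinuous, and $\nu_j(F_j^c)\le\cE(\nu_j)/(2\beta)$. Fix $\beta$ so large that $\nu_j'=\beta^{-1}\nu_j|_{F_j}$ has mass at least some $c>0$ for all large $j$. We have $I\nu_j'\le1$ on $F_j$. The same holds at every $t$, by comparison with the last point of $F_j$ in $[0,t]$.

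Let $(Z,L,u)$ be given by Lemma \ref{prescribe} for $\nu_j'$, and let $\tau$ be the time at which $Z$ reaches $H=\max\{\rho,4T/c\}$. By Doob's inequalities, $\E L_T^2\le4T$ and $\mathbb P(\tau\le T)\le T/H^2$. Hence $\E L_{T\wedge\tau}\ge c-2T/H\ge c/2$.

With $\gamma=\rho/(2H)$, the process $z_0+\gamma Z_{t\wedge\tau}e$ is the state in \eqref{model} under the control $\gamma u_t\one_{\{t\le\tau\}}$. The resulting law $P_j$ satisfies $\ell_{P_j}\le\nu_j$, and $\ell_{P_j}([0,T])\ge\gamma c/2$ for large $j$. Any weak limit point of $\ell_{P_j}$ can serve as $\ell^*$.
\end{proof}

\subsection{Proofs of Theorem \ref{iff} and Corollary \ref{cor}}
The next lemma is classical in substance \cite{Fuglede}. We include its short proof.

\begin{lemma}\label{qclosed}
If a Borel set $E\subset[0,T]$ is not quasi-closed, there are measures $\nu_j$ carried by $E$, with bounded energies, that converge weakly to a nonzero measure $\nu$ with $\nu(E)=0$.
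\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex cone of finite-energy measures carried by $E$, viewed in the dual of $H^{1/4}(\R)$ through (F.2). Choose a dense sequence $(v_k)$ in its polar cone
\[
\mathcal K^\circ=\Big\{v\in H^{1/4}(\R):\int\tilde v\,\dd\nu'\le0\text{ for all }\nu'\in\mathcal K\Big\}.
\]
By (F.1) and (F.2), the set $\hat E=\bigcap_k\{t\in[0,T]:\tilde v_k(t)\le0\}$ is quasi-closed. No set $E\cap\{\tilde v_k>0\}$ carries a nonzero measure of finite energy, so $\Cp(E\setminus\hat E)=0$.

If also $\Cp(\hat E\setminus E)=0$, then $E$ would be quasi-closed by (F.1). Hence $\hat E\setminus E$ carries a nonzero measure $\nu$ of finite energy. It satisfies $\int\tilde v_k\,\dd\nu\le0$ for all $k$, so it is nonpositive on $\mathcal K^\circ$. By the bipolar theorem in Hilbert space, $\nu$ is a norm limit of measures $\nu_j\in\mathcal K$. Norm convergence implies bounded energies and weak convergence.
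\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
If $\theta$ is quasi-continuous, every $\theta$-game satisfies (Q). So 1) implies 2), which implies 3).

Suppose that 1) fails. If the sets $\{\theta\le c\}$ and $\{\theta\ge c\}$ were quasi-closed for all rational $c$, then (F.1) would make $\theta$ quasi-continuous. So one of them, say $E$, is not. Let $\vartheta$ be $(\theta-c)^+\wedge1$ or $(c-\theta)^+\wedge1$ accordingly, so that $E=\{\vartheta=0\}$.

Apply Lemmas \ref{qclosed} and \ref{embed}. The measures $\ell_{P_j}$ are carried by $E$, while their nonzero limit $\ell^*$ is carried by $\{\vartheta>0\}$. Lemma \ref{criterion} gives a $\theta$-game on $D$ with no relaxed solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The positive assertions follow from Theorem \ref{iff}, (F.1) and (F.2). For the negative ones, note that by Tietze's theorem and \eqref{charge}, a bounded quasi-continuous Borel function $\vartheta$ satisfies
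\begin{equation}\label{test}
\int\vartheta\,\dd\nu_j\to\int\vartheta\,\dd\nu\quad\text{whenever }\nu_j\to\nu\text{ weakly and }\sup_j\cE(\nu_j)<\infty.
\end{equation}

1) If $\Cp(A)>0$, choose a compact $F\subset A$ of positive capacity. We may assume that $F$ is Lebesgue-null. Indeed, a compact set of positive length contains a compact set of finite positive $3/4$-dimensional Hausdorff measure, and this set has positive capacity \cite[Chapter 8]{Mattila}. Let $\nu\neq0$ be a finite-energy measure on $F$, and let $\nu_j$ be its mollifications restricted to $[0,T]$. Then $\cE(\nu_j)\le\cE(\nu)$, $\nu_j\to\nu$ and $\nu_j(F)=0$. So $\one_F$ violates \eqref{test}, although it is continuous at every point outside $A$.

2) By scaling take $T=1$. We use holes of critical size, as in \cite{CM}. With $N=4^j$, let
\[
O_j=\bigcup_{i=0}^{N-1}\Big(\frac iN,\frac iN+\frac1{N^2}\Big),\qquad F=[0,1]\setminus\bigcup_{j\ge1}O_j,\qquad\nu_j=N\one_{O_j}\dd t.
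\]
Then $|F|\ge2/3$ and $\nu_j$ converges to Lebesgue measure. Also $I\nu_j(t)\le6$: the last two intervals starting before $t$ contribute at most $2$ each, and the others at most $\sum_{k=1}^NN^{-1}(k/N)^{-1/2}\le2$. If $\theta=\one_F$ a.e., then $|\theta|\wedge1$ violates \eqref{test}, so $\theta$ is not quasi-continuous.

For $0<s<1/2$, the squared $H^s$ seminorm of $\one_O$ is a multiple of $\int_O\int_{O^c}|t-t'|^{-1-2s}\dd t\,\dd t'$. This is countably subadditive in $O$ and equals $C_s\delta^{1-2s}$ for an interval of length $\delta$. For $O=\bigcup_jO_j$ it is thus at most $C_s\sum_j4^{j(4s-1)}$, which is finite when $s<1/4$. Hence $\one_F=\one_{[0,1]}-\one_O\in H^s(\R)$.
\end{proof}

\section{Non-Existence under Uniform Ellipticity}\label{s5}
To obtain strict Markovian solutions, \cite{LM} adds uniform ellipticity and convexity of the sets $\{(b,\sigma\sigma^\top,z):u\in U,\ z\ge f\}$. The next game has both properties, and its volatility is as close to constant as we wish.

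\begin{theorem}\label{elliptic}
Let $0<\varepsilon<1$, $T=1$, $D=(0,\infty)$ and $U=[1-\varepsilon,1+\varepsilon]$. Let $\lambda$ be the law of $|B_1|$, and take
\[
b=g=0,\qquad\sigma=u,\qquad f(t,x,\mu)=\Big(\int y\,\mu(\dd y)-\sqrt{2(1+t)/\pi}\Big)x.
\]
There is a compact set $F\subset[0,1]$ such that, for every bounded Borel $\vartheta\ge0$ equal to $\one_F$ a.e., the reflected game with $h(t)=-\vartheta(t)$ has no relaxed solution.
\end{theorem}

We construct controls from the functions $\E(Z_t-x)^+$, as in Dupire's formula \cite{Dupire}. For $x\ge0$ let $v^0(t,x)=\E(|B_{1+t}|-x)^+$, so that $v^0_t=\frac12v^0_{xx}=p_{1+t}$. Call a smooth function $v$ on $[0,1]\times[0,\infty)$ \emph{feasible} if it equals $v^0$ for $t=0$ and for $x\ge1$, and
\[
v_x(t,0)=-1,\qquad v_{xx}>0,\qquad a:=\frac{2v_t}{v_{xx}}\in[1-\varepsilon,1+\varepsilon],\qquad a(t,0)=1.
\]
Its \emph{flux} is $w(t)=v_t(t,0)>0$. The function $v^0$ is feasible, with flux $w^0(t)=(2\pi(1+t))^{-1/2}$.

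For feasible $v$, the measures $\varrho_t(\dd x)=\frac12v_{xx}(t,|x|)\dd x$ are probabilities with first absolute moment $v(t,0)$. For even test functions, $\varrho_t(\varphi)=\varphi(0)+\int_0^\infty\varphi''v\,\dd x$. This gives \eqref{FP} with coefficient $a(t,|x|)$, both sides being zero for odd test functions. By \eqref{half}, there is $P\in\cR_\infty$ with $\ell_P=w\,\dd t$.

\begin{lemma}\label{cascade}
For every $\delta>0$ there is a feasible $v$, with flux $w$, such that $\int_0^1\sqrt w\,\dd t\le\delta$ and $\sup_t|v(t,0)-v^0(t,0)|\le\delta$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Given a feasible $v$ with flux $w$, and $\gamma,r\in(0,1)$, put
\[
\zeta(t)=\gamma r^2\,t\,w(t)\sin(t/r^2),\qquad\hat v(t,x)=v(t,x)+\chi(x/r)\big(\zeta(t)+x^2\zeta'(t)\big).
\]
Since $\zeta(0)=\zeta'(0)=0$, we have $\hat v=v$ for $t=0$ and for $x\ge r$. At $x=0$ we have $\hat v_x=-1$ and $\hat v_t=\frac12\hat v_{xx}=w+\zeta'$.

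For small $r$, each of $r^{-2}|\zeta|$, $|\zeta'|$ and $r^2|\zeta''|$ is at most $2\gamma w$. Therefore, for $0\le x\le r$,
\[
|\hat v_t-w|+|\tfrac12\hat v_{xx}-w|\le c_\chi\gamma w+O(r).
\]
Here $c_\chi$ depends only on $\chi$, and the $O(r)$ term depends on $v$ but is uniform in $t$. Fix $\gamma$ with $c_\chi\gamma\le\varepsilon/8$. Then, for every feasible $v$, the function $\hat v$ is feasible for all sufficiently small $r$.

We have $\hat v(\cdot,0)-v(\cdot,0)=O(r^2)$, and the new flux is $\hat w=w\,(1+\gamma t\cos(t/r^2))+O(r^2)$. By periodic averaging, for every continuous $\varphi$,
\[
\lim_{r\to0}\int_0^1\sqrt{\hat w}\,\varphi\,\dd t=\int_0^1\sqrt w\,\varsigma\varphi\,\dd t,\qquad\varsigma(t)=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\gamma t\cos y}\,\dd y.
\]
Strict concavity gives $\varsigma(t)<1$ for $t>0$. Choose $k\ge1$ with $\int\sqrt{w^0}\,\varsigma^k\le\delta/2$, and apply the construction $k$ times, starting from $v^0$. At step $i$ take $r$ so small that the boundary value moves by at most $\delta/k$ and the new flux $w^i$ satisfies
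\[
\int\sqrt{w^i}\,\varsigma^{k-i}\le\int\sqrt{w^{i-1}}\,\varsigma^{k-i+1}+\frac\delta{2k}.
\]
The function obtained at step $k$ has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{elliptic}]
Apply Lemma \ref{cascade} with $\delta=4^{-j}$, $j\ge1$. We obtain fluxes $w_j$ and laws $P_j\in\cR_\infty$ with $\ell_{P_j}=w_j\dd t$. These measures converge weakly to $\ell^*=w^0\dd t$, because their distribution functions converge uniformly.

Let $F=\bigcap_j\{w_j\le1\}$. Since $|\{w_j>1\}|\le\int\sqrt{w_j}\le4^{-j}$, we have $|F|\ge2/3$, and so $\int\vartheta\,\dd\ell^*>0$. On the other hand,
\[
\int\vartheta\,\dd\ell_{P_j}=\int_Fw_j\,\dd t\le\int_0^1\sqrt{w_j}\,\dd t\to0.
\]
Lemma \ref{criterion} applies with $e=1$ and $m^*(t)=v^0(t,0)=\sqrt{2(1+t)/\pi}$.
\end{proof}

For uniformly elliptic games, quasi-continuity is thus sufficient and measurability is not. We do not determine the exact condition for this subclass.

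\begin{thebibliography}{99}\small
\bibitem{AH} D. R. Adams and L. I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.
\bibitem{BBC} E. Bayraktar, A. Budhiraja and A. Cohen. Rate control under heavy traffic with strategic servers. \emph{Ann. Appl. Probab.} 29, 2019.
\bibitem{Cepa} E. C\'epa. Probl\`eme de Skorohod multivoque. \emph{Ann. Probab.} 26, 1998.
\bibitem{CM} D. Cioranescu and F. Murat. Un terme \'etrange venu d'ailleurs. In \emph{Coll\`ege de France Seminar, Vol. II}. Pitman, 1982.
\bibitem{DHP} L. Denis, M. Hu and S. Peng. Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. \emph{Potential Anal.} 34, 2011.
\bibitem{Dupire} B. Dupire. Pricing with a smile. \emph{Risk} 7, 1994.
\bibitem{EM} N. El Karoui and S. M\'el\'eard. Martingale measures and stochastic calculus. \emph{Probab. Theory Related Fields} 84, 1990.
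\bibitem{FK} E. B. Fabes and C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.} 48, 1981.
\bibitem{Figalli} A. Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254, 2008.
\bibitem{Fuglede} B. Fuglede. Capacity as a sublinear functional generalizing an integral. \emph{Mat.-Fys. Medd. Danske Vid. Selsk.} 38, 1971.
\bibitem{Hawkes} J. Hawkes. On the Hausdorff dimension of the intersection of the range of a stable process with a Borel set. \emph{Z. Wahrsch. Verw. Gebiete} 19, 1971.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
\bibitem{JLM} I. Jarni, A. Laayoun and B. Missaoui. Mean field games with reflected dynamics. Preprint, 2026.
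\bibitem{KW} R. Kaufman and J.-M. Wu. An example on highly singular parabolic measure. \emph{Ann. Probab.} 16, 1988.
\bibitem{LM} A. Laayoun and B. Missaoui. Mean field games with reflected dynamics: penalization and relaxed control approach. arXiv:2603.15477, 2026.
\bibitem{LM2} A. Laayoun and B. Missaoui. Approximate Nash equilibria in stochastic differential games with mean-field interaction and reflected dynamics. arXiv:2612.29473, 2026.
\bibitem{Lacker} D. Lacker. Mean field games via controlled martingale problems: existence of Markovian equilibria. \emph{Stochastic Process. Appl.} 125, 2015. Numbering as in arXiv:1404.2642.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{LYZ} Z. Liang, X. Yu and K. Zhang. Mean field game with reflected jump diffusion dynamics: a linear programming approach. Preprint, 2025.
\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
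\bibitem{Menaldi} J.-L. Menaldi. Stochastic variational inequality for reflected diffusion. \emph{Indiana Univ. Math. J.} 32, 1983.
\bibitem{Safonov} M. V. Safonov. An example of a diffusion process with singular distribution at a fixed time. In \emph{Abstracts, Third Vilnius Conference on Probability Theory and Mathematical Statistics}, 1981.
\bibitem{Slominski} L. S\l omi\'nski. Weak and strong approximations of reflected diffusions via penalization methods. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem{Tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.
\end{thebibliography}
\end{document}
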